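\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\FF}{\mathbf{F}}
\newcommand{\OW}{\mathrm{OW}}
\newcommand{\ET}{\mathrm{ET}}
\newcommand{\Pe}{\mathrm{Pe}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Pd}{\Phi^{\mathrm{down}}}
\newcommand{\Pu}{\Phi^{\mathrm{up}}}
\newcommand{\Jd}{J^{\downarrow}}
\newcommand{\Is}{I_{\mathrm{stop}}}

\title{Matching Skill Learning to Opportunity-Window\\ Goal Reaching via Learned Stopping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

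\begin{abstract}
Mutual information skill learning (MISL) is a common way to pretrain goal-reaching agents.
Modirshanechi, Eysenbach, Dayan and Schulz (2026) justified it by two-sided information bounds for two goal-reaching formulations.
For a third, in which the goal must be reached within an opportunity window, their general result is a quadratic lower bound, and they left the choice of objective open.
We address this question in three steps.
First, we replace the quadratic bound by the optimal one, and we prove that no fixed summary of the trajectory satisfies the two-sided bounds for opportunity windows.
Second, we let each skill choose when to stop, subject to a random deadline.
The stopped state satisfies both bounds sharply, with no dependence on the window length or the discount.
Third, we determine what maximizing the objective guarantees.
With $N$ states, at least $N$ skills and optimal performance $J^*$, every maximizer achieves performance at least $N^{J^*-1}/4$.
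In all three formulations, no Shannon mutual information between skills and a summary of the visited states improves this worst-case guarantee by more than a factor $O(\log^3 N)$.
\end{abstract}

\section{Introduction}

An agent that does not yet know its goals can prepare by learning a repertoire of skills.
In \emph{mutual information skill learning} (MISL), it maximizes the mutual information (MI) between a skill label and a \emph{behavioral variable} that summarizes the trajectory~\cite{vic,diayn}.
It later solves a \emph{goal-conditioned reinforcement learning} (GCRL) task by picking one skill for each goal.

Modirshanechi et al.~\cite{source} showed that the appropriate behavioral variable depends on how goal reaching is scored.
For persistent goals ($\Pe$) and exact timing ($\ET$), their main theorem places a suitable MI between two increasing functions of performance.
The opportunity window ($\OW$), which contains shortest-path problems as a limit, is harder because a single trajectory succeeds for many goals at once.
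Here their theorem gives
\begin{equation}\label{eq:old}
I(G;\FF)\ \ge\ 2\,\Cc^2,
\end{equation}
where $G$ is the commanded goal, $\FF$ records discounted first visits, and $\Cc$ is the goal sensitivity.
The right side never exceeds $2$, however large the state space.
The direction that matters for pretraining, from high MI to high performance, is obtained only under three further assumptions.
Two questions remain.
\emph{Which objective matches the opportunity window?}
And \emph{how well must skills perform if they maximize a matching objective?}
The first is posed as open in~\cite{source}.
We make four contributions.

\textbf{Contribution 1. The optimal form of \eqref{eq:old}} (Theorem~\ref{thm:F}).
We compute the least value of $I(G;\FF)$ at a given goal sensitivity, for every state-space size, window and discount.

\textbf{Contribution 2. No fixed behavioral variable matches $\OW$} (Theorem~\ref{thm:fixed}).
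Without discounting, every such variable scores some nearly useless policy at least as highly as some perfect one.

\textbf{Contribution 3. The stopped state matches $\OW$} (Theorem~\ref{thm:main}).
Once skills choose when to stop, $\OW$ obeys the same two-sided bounds as $\Pe$ and $\ET$, under the same hypothesis.

\textbf{Contribution 4. The resulting guarantee is optimal up to logarithms} (Theorem~\ref{thm:minimax}).
We bound the downstream performance of every maximizer from below, and we prove a matching upper bound for all state-based behavioral variables.

\section{Related work}

\textbf{Information bounds for goal reaching.}
The three formulations, goal sensitivity, consistency, and the use of Fano's inequality and its reverse in this setting are taken from~\cite{source}.
An earlier variational link between MISL and GCRL is due to Choi et al.~\cite{choi}.
The closest later work is by Ruiz-Serra et al.~\cite{revelation}.
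For overlapping goals, their Theorem~6.1 bounds the goal-trajectory MI from below by the binary relative entropy between the hit rate and the chance hit rate.
Without discounting, this is close to the lower bound in our Theorem~\ref{thm:F}, which also accounts for timing and is attained.
They further note that relabeling the goals preserves MI while destroying performance.
Our negative results hold even when every goal is given its best skill.

\textbf{What MI maximizers can do.}
Eysenbach et al.~\cite{geometry} described MISL through the information radius of the feasible occupancies and showed that it can miss optimal policies.
Yang et al.~\cite{yang} studied the resulting adaptation cost.
Ji et al.~\cite{ji} proved that empowerment lower-bounds adaptation to isotropic random rewards, and that this can fail for anisotropic rewards or continuous states.
Ruiz-Serra et al.~\cite{revelation} gave an example in which capacity favors goal-irrelevant control.
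Each of these results concerns particular behavioral variables, whereas Theorem~\ref{thm:minimax} covers all state-based ones.
Its proof selects a few inputs of a channel, a problem studied in~\cite{egger}.
The exchange argument is modeled on core-sets for enclosing balls~\cite{coreset}, and a similar ratio of logarithms occurs in the entropy inequalities of~\cite{caputo}.

\textbf{Learned termination.}
The MI between an option and its final state is the objective of variational intrinsic control~\cite{vic}, and termination rules have been trained with information-theoretic criteria~\cite{critic,imtc}.
Reading a discount as a random deadline is also standard~\cite{puterman}.
What we add is that their combination matches $\OW$, and that no fixed variable does.

\section{Notation and preliminaries}\label{sec:prelim}

An environment has a state space $\Ss$ of size $N\ge2$ and finite action sets.
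The start state is fixed and omitted from the notation.
Logarithms are natural and $0^0=1$.
In the \emph{complete environment}, the actions are the states, and action $a$ always leads to state $a$.

\paragraph{Formulations.}
Let $T_g:=\min\{t\ge1:S_t=g\}$, $F_g:=\gamma^{T_g-1}\one_{T_g\le K}$ and $\FF:=(F_g)_{g\in\Ss}$, where $K\ge1$ and $\gamma\in[0,1]$.
For $\gamma<1$, let $S_{\gamma,+}$ be the state at an independent time that equals $t\ge1$ with probability $(1-\gamma)\gamma^{t-1}$.
The value of a policy $\mu$ for goal $g$ is
\[
V(g,\mu):=
\begin{cases}
\PP^\mu(S_{\gamma,+}=g)&\text{in }\Pe(\gamma),\\
\PP^\mu(S_K=g)&\text{in }\ET(K),\\
\EE^\mu[F_g]&\text{in }\OW(K,\gamma).
\end{cases}
\]
We write $V^*(g):=\max_\mu V(g,\mu)$ and $J^*:=\frac1N\sum_gV^*(g)$.

\paragraph{Goal-conditioned policies.}
A family $\pi=(\pi_g)_{g\in\Ss}$ has performance and goal sensitivity
\[
J(\pi):=\frac1N\sum_gV(g,\pi_g),\qquad
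\Cc(\pi):=J(\pi)-\frac1{N^2}\sum_{g,g'}V(g,\pi_{g'}).
\]
It is \emph{consistent} if $V(g,\pi_g)\ge V(g,\pi_{g'})$ for all $g,g'$, which implies $\Cc\ge0$.
Put $L_r:=\sum_{t=1}^{\min\{r,K\}}\gamma^{t-1}$ in $\OW$, and $L_r:=1$ in $\Pe$ and $\ET$.
Distinct states are first visited at distinct times, so $1\le\sum_gV(g,\mu)\le L_N$ and
\begin{equation}\label{eq:JC}
\Cc+1/N\ \le\ J\ \le\ \Cc+L_N/N .
\end{equation}

\paragraph{Skills.}
A skill set is a family $\pi=(\pi_z)$ of $M\ge2$ policies.
Its downstream performance uses the best goal-to-skill map:
\[
\Jd(\pi):=\frac1N\sum_g\max_zV(g,\pi_z).
\]
A consistent goal-conditioned policy is a skill set with $M=N$ and $\Jd=J$.
A \emph{fixed behavioral variable} $S'$ is a finite-valued random variable drawn from the trajectory by a kernel that does not depend on the skill or goal.
It is \emph{state-based} if the kernel ignores the actions.
Examples are $S_K$, $S_{\gamma,+}$, $S_{1:K}$ and $\FF$.

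\paragraph{Fano's inequality and its reverse.}
Let $\Pd_n(x):=\log n-h(x)-(1-x)\log(n-1)$, with $h$ the binary entropy.
Let $\Pu_n$ interpolate linearly between the points $(1/k,\log(n/k))$, $k=1,\dots,n$.
Both functions increase on $[1/n,1]$, and
\begin{equation}\label{eq:simple}
\Pd_n(x)\ge x\log n-\log2,\qquad \Pu_n(x)\le\log(nx).
\end{equation}
Let $X$ be uniform on $n$ points and let $Y$ be finite-valued.
Suppose some decoder recovers $X$ from $Y$ with probability $x$, and the best decoder does so with probability $x^*$.
Then~\cite{tebbe,feder}
\begin{equation}\label{eq:fano}
\Pd_n(x)\ \le\ I(X;Y)\ \le\ \Pu_n(x^*).
\end{equation}
For $\Pe$ and $\ET$, the main theorem of~\cite{source} states that consistent policies satisfy
\begin{equation}\label{eq:match}
\Pd_N(J)\ \le\ I(G;S')\ \le\ \Pu_N(J),
\end{equation}
with $S'=S_{\gamma,+}$ and $S'=S_K$ respectively.

\paragraph{Standing assumptions.}
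Goals are states, and both the goal $G$ and the skill $Z$ are uniform.
Policies may be randomized and history-dependent.
Those we construct are time-dependent Markov policies unless we say otherwise.
All proofs are in Appendix~\ref{app:proofs}.

\section{No fixed behavioral variable matches the opportunity window}

\subsection{The optimal bound for the first-visit vector}

For $1\le k\le\min\{K,N\}$, let $w^k:=(1,\gamma,\dots,\gamma^{k-1},0,\dots,0)\in\mathbb R^N$ and define
\[
\Lambda_k(\lambda):=\log\Big(\frac1N\sum_{i=1}^Ne^{\lambda w^k_i}\Big)-\frac{\lambda L_k}{N},\qquad
\Lambda:=\max_k\Lambda_k,\qquad
\Psi(c):=\sup_{\lambda\in\mathbb R}\big(\lambda c-\Lambda(\lambda)\big).
\]

\begin{theorem}\label{thm:F}
Consider $\OW(K,\gamma)$.
\begin{enumerate}[leftmargin=2em,itemsep=0pt]
\item Every goal-conditioned policy in every environment satisfies
\[
\boxed{\,I(G;\FF)\ \ge\ \Psi(\Cc).\,}
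\]
Moreover, $\Psi(c)\ge2c^2$ and $\Psi(c)\ge c\log(1+N/L_N)-\log2$.
\item For each $c\in[0,1-1/N)$, the complete environment has a consistent policy with $\Cc=c$ and $I(G;\FF)=\Psi(c)$.
It tosses one coin at time $0$ and then follows one of two Markov policies.
\item If $K\ge2$ and $\gamma>0$, the complete environment has a consistent policy with $\Cc=0$, $J=(1+\gamma)/N$ and $I(G;\FF)\ge\log N-\log3$.
\end{enumerate}
\end{theorem}

By \eqref{eq:JC}, $\Cc\le1-1/N$, so part~2 covers the full range of consistent policies apart from its endpoint.
For fixed $K$ and $\Cc>0$, the bound grows with $\log N$, while \eqref{eq:old} stays constant.
Part~3 shows that any upper bound on $I(G;\FF)$ that increases with $\Cc$ is at least the trivial bound $\log N$ minus $\log 3$.

\subsection{Changing the variable does not help}

One might hope that a different summary of the trajectory avoids the defect in part~3.
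None does, even if it is tailored to the environment and sees the actions.

\begin{theorem}\label{thm:fixed}
Consider $\OW(K,\gamma)$ in the complete environment with $N=k^d$ states, where $k\ge2$ and $2\le d\le K$.
For every fixed behavioral variable $S'$, there are consistent policies $\pi^0,\pi^1,\dots,\pi^d$ with $J(\pi^0)\le dk/N$ and $J(\pi^t)\ge\gamma^{t-1}$ for $t\ge1$, such that
\[
I^{\pi^0}(G;S')\ \ge\ \frac1d\sum_{t=1}^dI^{\pi^t}(G;S').
\]
In particular, if $K\ge2$ and $N=k^2$ with $k^\gamma\ge3$, then no fixed behavioral variable satisfies \eqref{eq:match} for all consistent policies.
\end{theorem}

The policy $\pi^0$ spells out a name for its goal over $d$ steps, one digit per step, using only $dk$ states.
When $\gamma=1$, it scores at least as highly as some policy with $J=1$, although its own performance is at most $dN^{1/d-1}$.

\section{The stopped state matches the opportunity window}\label{sec:stop}

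To prevent such spelling, we show the observer only one state.
The skill must choose that state, because the relevant time depends on where the skill is heading.

Give each skill a \emph{stopping rule} $\sigma_z$, that is, a possibly randomized stopping time with values in $\{1,2,\dots,\infty\}$.
Independently of everything else, draw a \emph{deadline} $D\in\{1,\dots,K\}$ with $\PP(D\ge t)=\gamma^{t-1}$ for $1\le t\le K$.
Define the \emph{stopped state} and its objective by
\[
Y:=S_{\min\{\sigma_Z,D\}},\qquad \Is(\pi):=\sup_{(\sigma_z)}I(Z;Y).
\]
For a goal-conditioned policy we take $Z=G$.
Stopping is used only in pretraining and does not alter the downstream task.
To treat all formulations together, we set $Y:=S_{\gamma,+}$ in $\Pe$ and $Y:=S_K$ in $\ET$, with $\Is:=I(Z;Y)$.

\begin{theorem}\label{thm:main}
Consider $\OW(K,\gamma)$ with any $K\ge1$ and $\gamma\in[0,1]$.
\begin{enumerate}[leftmargin=2em,itemsep=0pt]
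\item Every consistent policy in every environment satisfies
\[
\boxed{\,\Pd_N\big(J(\pi)\big)\ \le\ \Is(\pi)\ \le\ \Pu_N\big(J(\pi)\big).\,}
\]
The lower bound also holds without consistency.
In terms of goal sensitivity, consistent policies satisfy
\[
\Pd_N(\Cc+1/N)\ \le\ \Is\ \le\ \Pu_N\big(\min\{1,\Cc+L_N/N\}\big).
\]
\item For all $N,K,\gamma$, consistent policies attain the boxed lower bound at every $J\in[1/N,1]$, and the boxed upper bound at $J=1,\frac12,\dots,\frac1N$.
\item Let $\pi$ be any skill set and put $x:=N\Jd(\pi)/M$.
Suppose some best goal-to-skill map sends at most $r$ goals to each skill. Then
\[
\Pd_M\big(\max\{1/M,\,x/L_r\}\big)\ \le\ \Is(\pi)\ \le\ \Pu_M\big(\min\{1,x\}\big).
\]
This part also holds in $\Pe$ and $\ET$, where $L_r=1$.
\end{enumerate}
\end{theorem}

Part~1 extends \eqref{eq:match} to $\OW$ with no additional assumption.
Part~3 applies directly to the pretraining objective.
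The corresponding step in~\cite{source} incurs an error that depends on how unevenly the skills are used downstream.
Our upper bound has no such term, and by \eqref{eq:simple} every skill set in every formulation satisfies
\begin{equation}\label{eq:cert}
\Jd(\pi)\ \ge\ e^{\Is(\pi)}/N .
\end{equation}

\section{No state-based MISL objective has a much better guarantee}

\subsection{The worst-case performance of maximizers}

The two bounds of Theorem~\ref{thm:main} leave a gap at intermediate performance.
A maximizer might avoid the bad end of that gap, or a better variable might shrink it.
The next theorem excludes both possibilities in the worst case.

\begin{theorem}\label{thm:minimax}
Fix any of the three formulations and let $m:=\min\{M,N\}$.
\begin{enumerate}[leftmargin=2em,itemsep=0pt]
\item In every environment, every skill set that maximizes $\Is$ satisfies
\[
\boxed{\,\Jd\ \ge\ \frac{m^{J^*}}{4N}.\,}
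\]
\item Let $S'$ be any state-based behavioral variable, or the stopped state, and let $y\in[0,1-1/N]$.
There is an environment with $J^*\ge y$ in which some maximizer of $I(Z;S')$ satisfies
\[
\boxed{\,\Jd\ \le\ C_0\,\frac{m^{y}\log^3m}{N},\,}\qquad C_0:=2\cdot10^6 .
\]
Every maximizer satisfies this bound, unless the objective is identically zero in that environment.
\end{enumerate}
\end{theorem}

The environment offers a few reliable actions, and one less reliable action for each remaining goal.
When an unreliable action fails, it imitates a random reliable one.
We choose the reliable actions, depending on $S'$, so that duplicating one of them earns more information than trying an unreliable one.
For $M\ge N$, learning the skill prior does not help either, as we show at the end of the proof.

\begin{corollary}\label{cor:regret}
Let $M\ge N$ and $N\to\infty$.
In each formulation, the worst-case regret $J^*-\Jd$ of maximizers of $\Is$ is $1-\Theta(\log\log N/\log N)$.
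For every state-based behavioral variable, the worst-case regret of maximizers is at least $1-O(\log\log N/\log N)$.
\end{corollary}

Thus maximizers can fail on almost all goals in an environment where almost all goals are reliably reachable.
This happens even for the matched $\Pe$ and $\ET$ objectives of~\cite{source}.

\subsection{The loss comes from the logarithm}

MISL rewards a skill by $\log q(Z|Y)$ for a learned discriminator $q$.
For $\beta\in(0,1]$, consider instead
\[
A_\beta(\pi):=\sup_{(\sigma_z),\,q}\EE\big[q(Z|Y)^\beta\big].
\]
This is the variational form of Arimoto's information of order $1/(1-\beta)$~\cite{liao}, whose relation to decoding error is well understood~\cite{sason}.
Linear discriminator rewards were proposed in~\cite{irrl} to reduce reward noise.
Combined with the stopped state, these known objectives give a guarantee that does not decay with $N$ when there are enough skills.

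\begin{proposition}\label{prop:power}
In each formulation, every maximizer of $A_\beta$ satisfies
\[
\Jd\ \ge\ \frac{M}{N\lceil M/N\rceil}\,(J^*)^{1/\beta}.
\]
If $N$ divides $M$, the regret is therefore at most $1/4$ for $\beta=1/2$, and zero for $\beta=1$.
\end{proposition}

\section{Conclusion}

The two-sided bounds of~\cite{source} cannot be extended to opportunity windows by any fixed behavioral variable, but they extend unchanged once skills learn when to stop.
Up to logarithmic factors, the resulting objective has the best worst-case guarantee among state-based Shannon objectives.
That guarantee is weak unless $J^*$ is very close to $1$, and a power reward repairs it.

\textbf{Limitations.}
We assume finite spaces, a fixed start state, uniform goals and exact optimization.
We do not treat the non-uniform goal distributions considered in the appendix of~\cite{source}.
Theorem~\ref{thm:fixed} is stated only for perfect powers $N$.
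In $\OW$, the lower bound for general skill sets loses the factor $L_r$ when a skill serves several goals.
Part~2 of Theorem~\ref{thm:minimax} does not cover variables that read actions or are chosen after seeing the dynamics.
Its constant is large and its logarithmic factor may not be optimal, so it says nothing about small environments or typical benchmarks.

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:F}}

\emph{1. The lower bound.}
Let $u$ be the uniform distribution on $\Ss$ and let $p^{\FF}$ be the posterior of $G$ given $\FF$. Then
\[
\Cc=\EE\langle p^{\FF}-u,\FF\rangle,\qquad I(G;\FF)=\EE\,\KL(p^{\FF}\|u).
\]
Fix a possible value $w$ of $\FF$, a distribution $p$ and $\lambda\in\mathbb R$, and put $a:=\lambda(p-u)$.
We claim that
\begin{equation}\label{eq:pointwise}
\langle a,w\rangle\le\KL(p\|u)+\Lambda(\lambda).
\end{equation}
If $a=0$, this holds because $\Lambda\ge0$ by Jensen's inequality.
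Otherwise $a$ has a positive entry, since its entries sum to zero.
Sort them as $a_{(1)}\ge a_{(2)}\ge\cdots$, and let $k$ be the smaller of $K$ and the number of positive entries.
The $i$th largest entry of $w$ is at most $\gamma^{i-1}\one_{i\le K}$.
Dropping the negative entries of $a$ and applying the rearrangement inequality gives
\[
\langle a,w\rangle\le\sum_{i\le k}a_{(i)}\gamma^{i-1}=\langle a,w'\rangle
\]
for a permutation $w'$ of $w^k$.
The Gibbs variational inequality gives $\lambda\langle p,w'\rangle\le\KL(p\|u)+\log(\frac1N\sum_ie^{\lambda w'_i})$.
Since $\langle u,w'\rangle=L_k/N$, this proves \eqref{eq:pointwise}.
Taking expectations and optimizing over $\lambda$ yields $I(G;\FF)\ge\Psi(\Cc)$.

Hoeffding's lemma gives $\Lambda(\lambda)\le\lambda^2/8$, hence $\Psi(c)\ge2c^2$.
For $\lambda=\log(1+N/L_N)$, the inequality $e^{\lambda v}\le1+v(e^\lambda-1)$ on $[0,1]$ gives $\Lambda(\lambda)\le\log2$.
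This proves the other estimate.

\emph{2. Equality.}
Identify $\Ss$ with $\mathbb Z_N$.
Given $\lambda\ge0$ and $k$, let $p_i\propto e^{\lambda w^k_i}$ for $i=1,\dots,N$.
For goal $g$, draw $R\sim p$ and move to $S_1=g-R+1$.
Then add $1$ at each step until time $k$, and stay put afterwards.
Along this trajectory $F_{S_1+i-1}=w_i^k$ for all $i$, so
\[
V(g+j,\pi_g)=\sum_ip_iw^k_{i+j}\qquad(\text{indices modulo }N).
\]
The vectors $p$ and $w^k$ are similarly ordered, so the sum is largest at $j=0$ and the policy is consistent.
Since $S_1$ is marginally uniform and determines $\FF$,
\[
\Cc=\langle p-u,w^k\rangle=\Lambda_k'(\lambda),\qquad
I(G;\FF)\le I(G;S_1)=\KL(p\|u)=\lambda\Lambda_k'(\lambda)-\Lambda_k(\lambda).
\]
The choice $\lambda=0$ settles $c=0$.

Let $0<c<1-1/N$.
The concave function $\lambda c-\Lambda(\lambda)$ has slope $c$ at $0$, because every $\Lambda_k$ and $\Lambda_k'$ vanishes there.
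It tends to $-\infty$ as $\lambda\to\infty$, because $\Lambda_1(\lambda)\ge\lambda(1-1/N)-\log N$.
It therefore has a maximizer $\lambda>0$, at which $c$ is a subgradient of $\Lambda$.
Hence $c$ is a convex combination of $\Lambda_k'(\lambda)$ and $\Lambda_{k'}'(\lambda)$ for two indices, possibly equal, that attain $\Lambda(\lambda)$.
Mix the two policies with these weights, using a coin independent of $G$.
Values are linear in the mixture, so it is consistent and has $\Cc=c$.
MI is convex in the channel, so $I(G;\FF)\le\lambda c-\Lambda(\lambda)=\Psi(c)$.
Part~1 gives equality.

\emph{3. No converse.}
On $\mathbb Z_N$, put $b_0:=1$ and $b_g:=g$ for $g\ne0$.
For goal $g$, choose $S_1$ uniformly, move to $S_2=S_1+b_g$, and stay there.
Every value $V(g',\pi_g)$ equals $(1+\gamma)/N$, so the policy is consistent with $\Cc=0$.
The support of $\FF$ is $\{S_1,S_2\}$, which determines $b_G$ up to sign.
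At most three goals remain possible, so $H(G|\FF)\le\log3$.
\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:fixed}}

Identify $\Ss$ with $\{1,\dots,k\}^d$.
Let $X$ be a $d\times d$ array of independent uniform digits, with rows $X_{t\cdot}$ and columns $X_{\cdot j}$.
Consider the trajectory that has $S_t=X_{t\cdot}$ for $t\le d$ and then stays at $S_d$.
Its actions are determined by its states.
Draw $S'$ from this trajectory.

For independent $U_1,\dots,U_d$ and $j\notin B$, the quantity $I(U_j;S'|U_B)=H(U_j)-H(U_j|S',U_B)$ increases with $B$.
Applying the chain rule once to the rows and once to the columns therefore gives
\begin{equation}\label{eq:array}
\sum_{t=1}^dI(X_{t\cdot};S')\ \le\ I(X;S')\ \le\ \sum_{j=1}^dI\big(X_{\cdot j};S'\,\big|\,(X_{\cdot i})_{i\ne j}\big).
\end{equation}

For $1\le t\le d$, let $\pi^t_g$ move to $g$ at time $t$, move to independent uniform states at the other times up to $d$, and then stay put.
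Then $J(\pi^t)\ge\gamma^{t-1}$ and $I^{\pi^t}(G;S')=I(X_{t\cdot};S')$.
Replacing the $t$th row by $g$ cannot delay the first visit to $g$, so $\pi^t$ is consistent.

By \eqref{eq:array}, we can choose a column $j$ and fix values of the other columns so that the conditional MI between $X_{\cdot j}$ and $S'$ is at least $\frac1d\sum_tI^{\pi^t}(G;S')$.
The $N$ values of $X_{\cdot j}$ now index $N$ deterministic trajectories.
Along them, $S_t$ ranges over a set $E_t$ of $k$ states.
Any bijection from goals to these trajectories defines a policy $\pi^0$ with the required MI.
It has $J(\pi^0)\le dk/N$, since it visits only $E:=\bigcup_tE_t$.

It remains to choose the bijection so that $\pi^0$ is consistent.
For $g\in E$, let $t(g)$ be the first $t$ with $g\in E_t$.
Join $g$ to the $k^{d-1}$ trajectories with $S_{t(g)}=g$; these maximize $F_g$ among the $N$ trajectories.
Each trajectory is joined to at most $d\le k^{d-1}$ goals.
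By Hall's theorem, the goals in $E$ can be matched to distinct neighbors.
The other goals have value zero under all $N$ trajectories and can be assigned arbitrarily to the remaining ones.

Finally, suppose that \eqref{eq:match} holds, and take $d=2$.
By \eqref{eq:simple} and $\Pd_N(1)=\log N$,
\[
\log(2k)\ge I^{\pi^0}(G;S')\ge\tfrac12\big(\log N+\gamma\log N-\log2\big).
\]
Since $N=k^2$, this forces $k^\gamma\le2\sqrt2<3$.
\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:main}}

Write $\PP_z$ for probability under skill $z$.

\begin{lemma}\label{lem:stop}
In each formulation, the following hold.
\begin{enumerate}[label=(\alph*),leftmargin=2em,itemsep=0pt]
\item For all stopping rules, $\PP_z(Y=g)\le V(g,\pi_z)$.
Hence no decoder recovers $Z$ from $Y$ with probability above $N\Jd/M$.
\item If $\sigma_z$ is the first time $t\ge1$ at which $S_t\in B$, and $|B|\le r$, then $\PP_z(Y\in B)\ge\sum_{g\in B}V(g,\pi_z)/L_r$.
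Equality holds when $|B|=r=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
The best decoder succeeds with probability $\frac1M\sum_g\max_z\PP_z(Y=g)$, so the second claim in (a) follows from the first.
In $\Pe$ and $\ET$ we have $\PP_z(Y=g)=V(g,\pi_z)$, which gives everything.

In $\OW$, independence of the deadline gives $\PP_z(T_g\le D)=V(g,\pi_z)$.
Since $Y=g$ implies $T_g\le D$, (a) follows.
In (b), $Y\in B$ if and only if $\sigma_z\le D$, which has probability $\EE_z[\gamma^{\sigma_z-1}\one_{\sigma_z\le K}]$.
The states of $B$ are first visited at distinct times, none earlier than $\sigma_z$.
Thus $\sum_{g\in B}F_g\le L_r\gamma^{\sigma_z-1}\one_{\sigma_z\le K}$, with equality when $|B|=r=1$.
Taking expectations proves (b).
\end{proof}

\emph{1. Goal-conditioned policies.}
With $\sigma_g=T_g$, Lemma~\ref{lem:stop}(b) gives $\PP(Y=G)=J$, and \eqref{eq:fano} gives the lower bound.
For a consistent policy, Lemma~\ref{lem:stop}(a) bounds the best decoding probability by $\Jd=J$ for all stopping rules.
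The upper bound follows from \eqref{eq:fano} and monotonicity of $\Pu_N$.
The bounds in terms of $\Cc$ follow from \eqref{eq:JC} and monotonicity.

\emph{2. Equality.}
In the complete environment on $\mathbb Z_N$, let the policy move once and then stay put.
Then $Y=S_1$ for every stopping rule, and $V(g',\pi_g)=\PP_g(S_1=g')$.
If $S_1=g$ with probability $J$ and $S_1$ is otherwise uniform on the other states, then $\Is=\Pd_N(J)$.
If $S_1$ is uniform on $\{g,\dots,g+k-1\}$, then $J=1/k$ and $\Is=\log(N/k)$.
Both policies are consistent.

\emph{3. Skill sets.}
The upper bound follows from Lemma~\ref{lem:stop}(a) and \eqref{eq:fano}.
Let $f$ be the given best map, and stop skill $z$ when it first enters $f^{-1}(z)$.
By Lemma~\ref{lem:stop}(b),
\[
\PP\big(f(Y)=Z\big)\ge\frac1{ML_r}\sum_gV(g,\pi_{f(g)})=\frac{x}{L_r}.
\]
The best decoder therefore succeeds with probability at least $\max\{1/M,x/L_r\}$.
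Apply \eqref{eq:fano} and monotonicity.
\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:minimax}}\label{app:minimax}

We begin with a lemma about channels.
Let $\phi(u):=u\log u-u+1$, so that $\KL(P\|q)=\EE_q\,\phi(P/q)$.
For $T>1$, continue $\phi$ beyond $T$ along its tangent:
\[
\phi_T(u):=\begin{cases}\phi(u),&u\le T,\\ u\log T-T+1,&u>T,\end{cases}
\qquad \KL_T(P\|q):=\EE_q\,\phi_T(P/q).
\]
The function $\phi_T$ is convex, vanishes at $1$, is nondecreasing in $T$, and is at most $\phi$.

Consider a channel with output laws $W_1,\dots,W_n$.
For an input law $r$, write $rW:=\sum_ir_iW_i$ and let $I(r)$ be the MI.
For every distribution $q$ whose support contains that of $rW$,
\begin{equation}\label{eq:golden}
I(r)=\sum_ir_i\KL(W_i\|q)-\KL(rW\|q).
\end{equation}
We also use the optimality conditions for capacity~\cite[Theorem~4.5.1]{gallager}.
If $r$ maximizes $I$ among laws on an input set $B$, with value $c$, then $\KL(W_i\|rW)\le c$ for all $i\in B$, with equality when $r_i>0$.

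\begin{lemma}\label{lem:core}
Let $W_1,\dots,W_n$ have a common finite support, and let $6\le k<n$.
Among input sets of size $k$, let $B$ have the largest capacity $c$.
Let $r$ achieve it, and put $q:=rW$.
\begin{enumerate}[label=(\alph*),leftmargin=2em,itemsep=0pt]
\item If $M\ge2k$, there is a law $r'$ on $B$ whose masses are multiples of $1/M$ and for which $I(r')\ge(1-5k/M)c$.
\item If $i\notin B$, $\theta>0$, $T>1$ and $\theta+1/T<1$, then
\[
\KL_T(W_i\|q)\le\Big(1+\frac4{k\theta}\Big)\frac{\log T}{-\log(\theta+1/T)}\;c .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We first show that, for distributions $\bar q=(1-\tau)q^0+\tau q^1$ with $0<\tau<1$,
\begin{equation}\label{eq:delete}
\KL(q^0\|\bar q)\le\frac{2\tau}{(1-\tau)^2}\KL(q^1\|\bar q).
\end{equation}
Put $u:=q^1/\bar q\in[0,1/\tau]$ and $v:=q^0/\bar q$, so that $v-1=-\tau(u-1)/(1-\tau)$.
We have $\phi(v)\le(v-1)^2$.
We also have $\phi(u)\ge\tau(u-1)^2/2$, because $\phi''\ge\tau$ on $(0,1/\tau]$.
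Combining these and integrating against $\bar q$ gives \eqref{eq:delete}.

(a) Write $r=(1-\tau)r^0+\tau r^1$ with $(1-\tau)r^0_i=\lfloor Mr_i\rfloor/M$.
Then $M\tau$ is an integer and $\tau\le k/M\le1/2$.
If $\tau=0$, take $r'=r$.
Otherwise take $r':=(1-\tau)r^0+\tau\delta_j$ for some $j$ with $r_j>0$.
Convexity gives $\KL(r^1W\|q)\le c$.
By convexity and \eqref{eq:delete},
\[
\KL(r'W\|q)\le\frac{2\tau}{1-\tau}\,c+\tau c\le5\tau c .
\]
Since $r'$ is supported within the support of $r$, \eqref{eq:golden} gives $I(r')=c-\KL(r'W\|q)$.

(b) We claim that every set of $k+1$ inputs has capacity $c'\le(1+4/k)c$.
If a law achieving $c'$ omits an input, then $c'\le c$.
Otherwise delete its lightest input, of mass $\tau\le1/(k+1)$, and renormalize.
By the optimality conditions, \eqref{eq:golden} and \eqref{eq:delete},
\[
c\ge\Big(1-\frac{2\tau}{(1-\tau)^2}\Big)c'\ge\Big(1-\frac{2(k+1)}{k^2}\Big)c'\ge\frac{c'}{1+4/k},
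\]
where the last step uses $k\ge6$.

Define $\psi(u):=\phi(u)-\phi(1-\theta+\theta u)/\theta$.
By \eqref{eq:golden},
\[
I\big((1-\theta)r+\theta\delta_i\big)=(1-\theta)c+\theta\,\EE_q\psi(W_i/q).
\]
The claim therefore gives
\begin{equation}\label{eq:psi}
\EE_q\psi(W_i/q)\le\big(1+4/(k\theta)\big)c .
\end{equation}
Now $\psi(1)=0$ and $\psi'(u)=\chi(\log u)$, where $\chi(v):=-\log(\theta+(1-\theta)e^{-v})$ is increasing and concave with $\chi(0)=0$.
Put $a:=\chi(\log T)/\log T$.
Then $\chi(v)\ge a\min\{v,\log T\}$ for $v\ge0$, and $\chi(v)\le av$ for $v\le0$.
Since $\phi_T'(u)=\min\{\log u,\log T\}$, the function $\psi-a\phi_T$ is minimized at $u=1$, where it vanishes.
Thus $\psi\ge a\phi_T$.
Together with \eqref{eq:psi} and $a\ge-\log(\theta+1/T)/\log T>0$, this proves (b).
\end{proof}

\emph{1. The guarantee.}
List the goals in decreasing order of $V^*$, and assign the $M$ skills to them cyclically.
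Let skill $z$ follow an optimal policy for its goal $g_z$ and, in $\OW$, stop on reaching it.
Call this the \emph{reference skill set}.
The law $p$ of $g_Z$ is ordered like $V^*$, and $\max_gp(g)=\rho:=\lceil M/N\rceil/M\le2/m$.
By Lemma~\ref{lem:stop}(b) and Chebyshev's sum inequality,
\begin{equation}\label{eq:ref}
\PP(Y=g_Z)=\sum_gp(g)V^*(g)\ge J^* .
\end{equation}
Under the product of the marginals of $Z$ and $Y$, the same event has probability at most $\rho$.
Data processing for relative entropy gives
\[
I(Z;Y)\ge J^*\log(1/\rho)-\log2\ge J^*\log m-\log4 .
\]
A maximizer of $\Is$ scores at least this much, and \eqref{eq:cert} finishes the proof.

\medskip
\emph{2. The upper bound.}
Make the $n:=N-1$ states other than the start state absorbing, and call them leaves.
Every action at the start state will lead to a leaf.
In all three formulations, $V(g,\mu)=\PP^\mu(S_1=g)$.
Let $Q_i$ be the law of $S'$ when $S_1=i$; it does not depend on the transition probabilities.
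This covers the stopped state, which here equals $S_1$ for every stopping rule.

\emph{Step 1: Parameters.}
Put $\ell:=\log m$.
If $C_0m^y\ell^3\ge m$, give each leaf an action that leads to it surely.
Then $J^*=1-1/N\ge y$, and every skill set has $N\Jd\le m$, which suffices.

Assume now that $C_0m^y\ell^3<m$.
Since $m\ge2$, this forces $\ell\ge3$.
Set
\[
\epsilon:=1/\ell,\quad x:=y+2\epsilon,\quad T:=m\ell,\quad R:=T^{x+3\epsilon},\quad
\theta:=\frac1{2R},\quad k:=\lceil8R\ell\rceil .
\]
We have $m^x=e^2m^y<m$, so $x<1$.
Since $T\le m^2$, we have $1<R\le e^{10}m^y\ell$ and $k\le9e^{10}m^y\ell^2<m/2$.
Consequently,
\begin{equation}\label{eq:params}
6\le k<n,\qquad M\ge2k,\qquad \frac4{k\theta}\le\epsilon,\qquad \theta+\frac1T\le\frac1R .
\end{equation}

\emph{Step 2: The environment.}
For each leaf $i$, let $\nu_i:=(1-\epsilon)\delta_i+\epsilon\,\mathrm{Unif}(\text{leaves})$ and $W_i:=\sum_j\nu_i(j)Q_j$.
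These laws have a common support.
Take $B,c,r,q$ from Lemma~\ref{lem:core}.
The start state has one action for each leaf:
\begin{itemize}[leftmargin=2em,itemsep=0pt]
\item for $i\in B$, a \emph{safe} action with $S_1\sim\nu_i$, so that $S'\sim W_i$;
\item for $i\notin B$, a \emph{risky} action with $S_1\sim x\nu_i+(1-x)\sum_jr_j\nu_j$, so that $S'\sim xW_i+(1-x)q$.
\end{itemize}
Since $1/N\le\epsilon$, we have $J^*\ge(1-1/N)(1-\epsilon)x\ge x-2\epsilon=y$.

If $c=0$, all the $W_i$ coincide, because any two lie in a common set of $k$ inputs.
The objective is then identically zero, and a skill set that repeats one action is a maximizer with $N\Jd=1$.
Assume from now on that $c>0$.

A safe action has $\KL_T(W_i\|q)\le c$.
For a risky action, convexity, Lemma~\ref{lem:core}(b) and \eqref{eq:params} give
\begin{equation}\label{eq:risky}
\KL_T\big(xW_i+(1-x)q\,\big\|\,q\big)\le x\,\KL_T(W_i\|q)\le\frac{x(1+\epsilon)}{x+3\epsilon}\,c\le(1-\epsilon)c .
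\end{equation}
The last inequality is equivalent to $2x\le3-3\epsilon$, which holds because $x<1$ and $\epsilon\le1/3$.

\emph{Step 3: Reduction to deterministic skills.}
Given a maximizer, draw a first action for each skill independently and freeze it.
The original channel is the average of the frozen ones.
MI is convex in the channel, so every frozen skill set of positive probability is also a maximizer.
Since $\Jd$ is convex too, it suffices to bound $\Jd$ for deterministic maximizers.

\emph{Step 4: Maximizers use few risky actions.}
Consider a deterministic maximizer in which $b$ skills take risky actions.
Let $P_z$ be the law of $S'$ under skill $z$, and put $u_z:=P_z/q$.
The function $\phi_+(u):=\phi(\max\{u,1\})$ is convex with $\phi_+(0)=0$, so it is superadditive.
It also satisfies $\phi_+\le\phi$ and $\phi(u)-M\phi_+(u/M)=\phi_M(u)$.
By \eqref{eq:golden},
\begin{align*}
I(Z;S')&=\EE_q\Big[\frac1M\sum_z\phi(u_z)-\phi\Big(\sum_z\frac{u_z}M\Big)\Big]\\
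&\le\EE_q\Big[\frac1M\sum_z\phi(u_z)-\sum_z\phi_+\Big(\frac{u_z}M\Big)\Big]
=\frac1M\sum_z\KL_M(P_z\|q).
\end{align*}
We claim that $\KL_M(P_z\|q)\le\KL_T(P_z\|q)$.
If $M\le N$, this holds because $M\le T$.
If $M\ge N$, then $P_z\le\sum_jQ_j$ and $q\ge(\epsilon/n)\sum_jQ_j$ give $u_z\le n\ell\le T$, so $\KL_T(P_z\|q)=\KL(P_z\|q)$.
This proves the claim.

By \eqref{eq:risky}, it follows that $I(Z;S')\le(1-\epsilon b/M)c$.
By Lemma~\ref{lem:core}(a), some skill set that uses only safe actions scores at least $(1-5k/M)c$.
Hence $b\le5k\ell$.

A leaf outside $B$ whose risky action is unused is reached with probability $\epsilon/n$ by every skill.
The start state is never revisited.
Therefore
\[
N\Jd\le k+b+1\le7k\ell\le63e^{10}m^y\ell^3\le C_0m^y\ell^3 .
\]
This completes the proof.\hfill$\square$

\medskip
\emph{Remark on learned priors.}
Suppose $M\ge N$ and $c>0$.
As shown in Step~4, \eqref{eq:risky} then holds with $\KL$ in place of $\KL_T$.
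For any skill prior, \eqref{eq:golden} and convexity give $I(Z;S')\le c-\epsilon c\,\PP(\text{the first action is risky})$.
The prior $r$ on safe actions attains $c$.
So if the prior is optimized jointly with the skills, no skill of positive prior mass takes a risky action, and these skills have $N\Jd\le k+1$.

\subsection{Proof of Corollary~\ref{cor:regret}}

Let $\eta:=\log\log N/\log N$ and let $N$ be large.
Part~2 of Theorem~\ref{thm:minimax} with $y=1-4\eta$ gives a maximizer with regret at least $1-4\eta-C_0/\log N$.
Conversely, consider a maximizer of $\Is$.
If $J^*\le1-\eta/2$, its regret is at most $1-\eta/2$.
Otherwise part~1 gives $\Jd\ge1/(4\sqrt{\log N})\ge\eta/2$, and the same bound holds.
\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:power}}

The quantity $\EE\,q(Z|Y)$ is the success probability of a randomized decoder.
By Jensen's inequality and Lemma~\ref{lem:stop}(a), every skill set satisfies $A_\beta\le(N\Jd/M)^\beta$.
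For the reference skill set of Appendix~\ref{app:minimax}, let $q(\cdot|g)$ be uniform on the skills assigned to $g$, and arbitrary if there are none.
By \eqref{eq:ref}, this skill set has $A_\beta\ge J^*\lceil M/N\rceil^{-\beta}$.
A maximizer satisfies both inequalities, which gives the bound.
For $\beta=1/2$, use $J^*-(J^*)^2\le1/4$.
\hfill$\square$

\end{document}
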